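# Multi-Robot Motion Planning with Finite Sampling and No Clearance Between Ball Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dayan, Solovey, Pavone and Halperin showed that a fixed finite sample set makes the tensor roadmap complete and near-optimal, provided that the robots can keep clear of the obstacles and of one another. We show that for ball robots completeness does not need the second assumption, and we determine the cost of dropping it. For $R$ balls of radius $\rho$ in fixed dimension $d\ge2$, with obstacle clearance $\delta$, a set of $O(R\log R\cdot\delta^{-d})$ samples suffices, even if the robots have to touch. Conversely, $\Omega(R\delta^{-d})$ samples are necessary for all connection radii, when $R\rho^d$ and $\delta R^{2/d}/\rho$ are below a constant. When $R\rho$ and $\delta R^2/\rho$ are below a constant, any common lattice, including the staggered grid, needs $\Omega(R^d\delta^{-d})$ samples, and this is tight. We also extend the bounds to intermediate robot–robot clearances, and obtain near-optimal solutions, up to a small additive term, from larger finite sample sets. The upper bound uses optimal transport to round a configuration without decreasing any pairwise distance.

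## I. Introduction

Many planners for multi-robot motion planning (MRMP) build a roadmap for each robot and then search the product of these graphs, called the tensor roadmap. Their guarantees rely on two kinds of clearance: from the obstacles, and between robots. The second kind is hard to justify when a team has to pack tightly, since the room left by the walls is then shared among many robots. We ask whether it is needed, and how many samples it saves.

**Related work.** Tensor roadmaps underlie dRRT [1] and its asymptotically optimal variant dRRT* [2]. For one robot with clearance $\delta$, Tsao, Solovey and Pavone [3] showed that $\Theta(\delta^{-d})$ samples are necessary and sufficient for completeness in fixed dimension. Panasoff and Solovey [4] reduced the constants using lattice coverings, and Shaw et al. [5] analyzed random samples through VC dimension.

The closest work is that of Dayan et al. [6], who introduced the staggered grid and proved a finite-sample guarantee for many robots. Their sample size is independent of the number of robots. However, it grows as $\gamma^{-d}$ when the robot–robot clearance $\gamma$ tends to zero, and they give no multi-robot lower bound. Agarwal et al. [7] need no clearance for two square robots, but they construct their samples from the given environment. Here, as in [3, 6], the samples are fixed before the problem is known.

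Several of our tools come from elsewhere. Dilating a configuration to make room is used in SEAR [8], and the monotonicity of least-squares assignments is used for collision avoidance in CAPT [9]. Power diagrams with prescribed cell volumes are due to Aurenhammer, Hoffmann and Aronov [10]. Our use of them was suggested by Serre's inequality for stress fields [11]. Point sets that meet all convex sets of a given volume are the subject of Danzer's problem, and we use finite versions of the bounds of Bambah and Woods [12] and Solomon and Weiss [13].

**Contribution.** Consider $R$ balls of radius $\rho$ in $[0,1]^d$, with obstacle clearance $\delta$ and robot–robot clearance $\gamma\in[0,\delta]$. Let $N$ be the least number of samples per robot that guarantees completeness. We prove that

$$
\Omega\big(\min\{R\,\delta^{-d},\ \gamma^{-d}\}\big)\ \le\ N\ \le\ O\big(\min\{R\log R\cdot\delta^{-d},\ \gamma^{-d}\}\big). \tag{1}
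$$

The lower bound assumes $R\rho^d\le c$ and $\delta\le c\rho R^{-2/d}$ for a constant $c=c(d)>0$. The upper bound holds without these assumptions, and its second term is the bound of [6]. In this range, therefore, the bound of [6] is optimal for $\gamma\ge\delta R^{-1/d}$. Reducing $\gamma$ further, even to zero, costs at most a factor $O(\log R)$.

Lattices cannot attain (1). For $\gamma=0$, $R\rho\le c$ and $\delta\le c\rho/R^2$, the best common lattice has $\Theta(R^d\delta^{-d})$ points.

Section II defines the problem and proves the upper bounds, including bounds on solution quality. Section III proves the lower bounds and compares the results with previous work. Section IV lists the remaining gaps. Throughout, $d\ge 2$ is fixed, and implicit constants depend only on $d$.

## II. Complete tensor roadmaps without robot–robot clearance

We first separate the two kinds of clearance. We then describe our sample sets and prove that they yield complete roadmaps.

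### A. Basics of multi-robot motion planning

There are $R\ge2$ robots, each an open ball of radius $\rho$ represented by its center. A problem consists of a free space $\mathcal C^f\subset[0,1]^d$ and a start and a goal for each robot. A *solution* is a tuple $\Sigma=(\sigma_1,\dots,\sigma_R)$ of continuous trajectories $\sigma_i:[0,1]\to\mathcal C^f$ from the starts to the goals, with $\|\sigma_i(t)-\sigma_j(t)\|\ge2\rho$ for all $t$ and $i\neq j$.

The *cost* of $\Sigma$ is the sum of the lengths $\|\sigma_i\|$. Its *makespan* is the least time in which $\Sigma$ can be traversed with no robot exceeding unit speed. We write $B_\beta(x)$ for the closed ball of radius $\beta$ about $x$, and $B_\beta=B_\beta(0)$.

**Definition 1** ($(\delta,\gamma)$-clearance). Let $0<\delta\le1/2$ and $0\le\gamma\le\delta$. A solution is *$(\delta,\gamma)$-clear* if $B_\delta(\sigma_i(t))\subset\mathcal C^f$ and $\|\sigma_i(t)-\sigma_j(t)\|\ge2\rho+\gamma$ for all $t$ and $i\ne j$.

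### B. Tensor roadmaps and completeness

Robot $i$ has a finite sample set $\mathcal X_i$ and a connection radius $r_i\in(0,\infty]$. The vertices of its roadmap are its start, its goal and the points of $\mathcal X_i\cap\mathcal C^f$. Two vertices are adjacent if the segment between them lies in $\mathcal C^f$ and has length at most $r_i$.

A vertex of the *tensor roadmap* (TR) places every robot at a vertex of its own roadmap. Along an edge of the TR, each robot either waits or traverses one edge at constant speed, and all moves begin and end together. Edges along which two robots collide are deleted.

**Definition 2** (Completeness). The pair $(\vec{\mathcal X},\vec r)$ is *complete for clearance $(\delta,\gamma)$* if the TR contains a solution to every problem that has a $(\delta,\gamma)$-clear solution.

The number $N$ in (1) is the minimum of $\max_i|\mathcal X_i|$ over all complete pairs. These pairs may depend on $R,\rho,\delta$ and $\gamma$.

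### C. Sampling by piercing convex sets

The sample sets of [3, 4, 6] meet every ball of a given radius. We need to meet thin convex sets as well.

**Definition 3** (Piercing set). A set $\mathcal X$ is *$(\beta,M)$-piercing* if it meets the interior of every convex body $K\subset[0,1]^d$ that lies in some ball of radius $\beta$ and has volume at least $\operatorname{vol}(B_\beta)/M$.

**Definition 4** (Sparse grid). The *sparse grid* $\mathcal S_{\beta,M}$ is the part within $[0,1]^d$ of the union of the grids $h_1\mathbb Z\times\dots\times h_d\mathbb Z$. Here $h_a=\beta2^{-k_a}$, and $k_1,\dots,k_d$ range over the nonnegative integers with $2^{k_1+\dots+k_d}\le(4d^{3/2})^dM$.

The following lemma collects essentially known constructions; compare [12, 13].

**Lemma 1.** Let $\beta\le1/2$ and $M\ge2$.

1. There is a $(\beta,M)$-piercing set of size $O(\beta^{-d}M\log M)$. Also, $O(\beta^{-d}M\log(M/\beta))$ uniform random points are $(\beta,M)$-piercing with probability at least $1/2$.
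2. The sparse grid $\mathcal S_{\beta,M}$ is $(\beta,M)$-piercing and has size $O(\beta^{-d}M\log^{d-1}M)$.
3. Every $K$ as in Definition 3 contains a ball of radius $\beta/(dM)$. Hence a staggered grid of size $O((M/\beta)^d)$ is $(\beta,M)$-piercing.

*Proof.* By John's theorem, $K$ contains an ellipsoid $E=x+AB_1$ of volume at least $d^{-d}\operatorname{vol}(K)$.

*Part 1.* Open ellipsoids have bounded VC dimension. By the $\varepsilon$-net theorem [14], with probability at least $1/2$, a set of $O(\theta^{-1}\log\theta^{-1})$ uniform points in a cube meets every open ellipsoid that fills a fraction $\theta$ of the cube. The unit cube gives the second claim. For the first, use $[0,4\beta]^d$ with $\theta=\Theta(1/M)$, and repeat the resulting set under translations by $2\beta\mathbb Z^d$. Every ball of radius $\beta$ lies in one of the translated cubes.

*Part 2.* The size bound follows by summing the sizes of the grids. After reordering the coordinates, Cholesky factorization with diagonal pivoting gives $AA^{\mathsf T}=U\operatorname{diag}(\ell_a^2)U^{\mathsf T}$, where $U$ is unit lower triangular with entries in $[-1,1]$. Thus $E=x+U\operatorname{diag}(\ell_a)B_1$, with $\ell_a\le\beta$ and $\prod_a\ell_a\ge\beta^d/(d^dM)$.

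Choose $h_a=\beta2^{-k_a}$ in $(\ell_a/(4\sqrt d),\ell_a/(2\sqrt d)]$. This grid appears in Definition 4, and

$$
x+U\prod_a[-h_a,h_a]\ \subset\ \operatorname{int}K. \tag{2}
$$

Since $U$ is unit lower triangular, we can choose $z_a\in h_a\mathbb Z$ successively for $a=1,\dots,d$ so that $|(U^{-1}(z-x))_a|\le h_a/2$. Then $z\in\operatorname{int}K$.

*Part 3.* The volume of a convex body is at most its inradius times its surface area. The surface area of $K$ is at most that of $B_\beta$, which is $d\operatorname{vol}(B_\beta)/\beta$. So the inradius is at least $r=\beta/(dM)$. By [6, Lemma 2], a staggered grid with $O(r^{-d})$ points has a point within $r/2$ of every point of $[r,1-r]^d$. ∎

**Theorem 2** (Sufficient conditions for completeness). If every $\mathcal X_i$ is $(\delta,R)$-piercing and every $r_i\ge2\delta$, then $(\vec{\mathcal X},\vec r)$ is complete for clearance $(\delta,0)$, for every $\rho>0$. The solution can be chosen to move one robot at a time. In particular, $N=O(R\log R\cdot\delta^{-d})$.

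### D. Proof of Theorem 2

Rounding each robot to its nearest sample fails when robots touch. Instead, we divide the ball of allowed displacements among the robots, so that any choice of one displacement from each part moves them apart.

Let $Q=(q_1,\dots,q_R)$ be distinct points and let $\beta>0$. Weights $w\in\mathbb R^R$ define the convex *cells*

$$
K_i(Q,w)=\{y\in B_\beta:\ \langle y,q_i-q_j\rangle\ge w_j-w_i\ \text{ for all }j\ne i\}.
$$

Adding two of the defining inequalities gives

$$
\langle y_i-y_j,\ q_i-q_j\rangle\ge0\qquad\text{for } y_i\in K_i(Q,w),\ y_j\in K_j(Q,w). \tag{3}
$$

Any two displacements that satisfy this inequality also satisfy $\|(q_i+y_i)-(q_j+y_j)\|\ge\|q_i-q_j\|$.

**Lemma 3** ([10]). There are weights for which every cell has volume $\operatorname{vol}(B_\beta)/R$.

*Proof.* For $y$ uniform in $B_\beta$, put

$$
\Phi(w)=\mathbb E\max_i\big(\langle y,q_i\rangle+w_i\big)-\frac1R\sum_iw_i .
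$$

This function is unchanged when a constant is added to all weights, and it is at least $\max_iw_i-\frac1R\sum_iw_i$. Hence it attains its minimum. Ties in the maximum have probability zero, so $\partial\Phi/\partial w_i=\operatorname{vol}(K_i)/\operatorname{vol}(B_\beta)-1/R$. These derivatives vanish at the minimum. ∎

Call $Z=(z_1,\dots,z_R)$ a *rounding* of $Q$ if, for some weights $w$, we have $z_i-q_i\in K_i(Q,w)$ for all $i$. The cells need not have equal volumes here. In particular, $Q$ is a rounding of itself, with $w=0$.

**Lemma 4.** Let $Z$ and $Z'$ be roundings of $Q$. The robots can move from $Z$ to $Z'$ one at a time, along straight segments, so that robot $i$ stays in $B_\beta(q_i)$ and robots $i,j$ stay at least $\|q_i-q_j\|$ apart.

*Proof.* Let $w,w'$ be the weights of the two roundings, and let $y_i,y_i'$ be their displacements. Move the robots in nondecreasing order of $w_i'-w_i$.

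Suppose $i$ moves before $j$. Their pair of displacements passes linearly from $(y_i,y_j)$ to $(y_i',y_j)$ and then to $(y_i',y_j')$. The first and last pairs satisfy the inequality in (3). For the middle pair,

$$
\langle y_i'-y_j,\ q_i-q_j\rangle\ \ge\ (w_j'-w_i')+(w_i-w_j)=(w_j'-w_j)-(w_i'-w_i)\ \ge\ 0 .
$$

By linearity, the inequality holds throughout. The balls $B_\beta(q_i)$ are convex, which gives the other claim. ∎

We now prove Theorem 2. Let $\Sigma$ be $(\delta,0)$-clear and take $\beta=\delta$. For each $t$, apply Lemma 3 to $\Sigma(t)$, and choose a point of $\mathcal X_i$ in the interior of $\sigma_i(t)+K_i$ for every $i$. These points form a rounding of $\Sigma(t)$ in which all the constraints are strict. By continuity, they also form a rounding of $\Sigma(t')$ for all $t'$ near $t$.

By compactness, there are times $0=t_0<\dots<t_m=1$ and tuples of samples $Z^1,\dots,Z^m$ such that $Z^k$ is a rounding of $\Sigma(t)$ throughout $[t_{k-1},t_k]$. Put $Z^0=\Sigma(0)$ and $Z^{m+1}=\Sigma(1)$.

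For $0\le k\le m$, both $Z^k$ and $Z^{k+1}$ are roundings of $\Sigma(t_k)$, so Lemma 4 connects them without robot–robot collisions. The move of robot $i$ lies in $B_\delta(\sigma_i(t_k))\subset\mathcal C^f$ and has length at most $2\delta$. All moves are therefore edges of the TR. ∎

The distances between robots never fall below those attained in $\Sigma$. Thus the proof also covers balls of different radii, and it creates no contact if $\Sigma$ has none.

### E. Solution quality

The argument above does not bound the length of the path. With a margin inside each cell, we can bound it.

**Theorem 5** (Solution quality). Let $\Sigma$ be a $(\delta,0)$-clear solution of finite makespan $T$, and let every $r_i\ge2\delta$.

1. Let $0<\varepsilon\le1$ and $s=\min\{\delta/2,\ \varepsilon\rho/(2dR)\}$. If every $\mathcal X_i$ is $(\varepsilon s/2,\,2^dR)$-piercing, then the TR contains a solution $\widehat\Sigma$ of makespan at most $(1+\varepsilon)T+\varepsilon\delta$, with $\|\widehat\sigma_i\|\le\|\sigma_i\|+\varepsilon(T+\delta)$ for all $i$.
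2. If $\delta\le\rho/R^2$ and every $\mathcal X_i$ is the sparse grid $\mathcal S_{\delta/2,\,2^dR}$, then the TR contains a solution of cost $O(\operatorname{cost}(\Sigma)+R\delta)$.

*Proof.* Given $\beta$, put $\mu=\beta/(dR)$. By Lemma 1, each cell $K_i$ from Lemma 3 contains a ball of radius $\mu$. Shrink $K_i$ by a factor of two about the center of this ball, and call the result its *core* $K_i'$. The core has volume $\operatorname{vol}(B_\beta)/(2^dR)$, and $K_i'+B_{\mu/2}\subset K_i$. Let $n_{ij}$ be the unit vector along $q_i-q_j$. Applying (3) to $y_i-\frac\mu2n_{ij}$ and $y_j+\frac\mu2n_{ij}$ gives

$$
\langle y_i-y_j,\ n_{ij}\rangle\ge\mu\qquad\text{for }y_i\in K_i',\ y_j\in K_j'. \tag{4}
$$

*Part 1.* Take $\beta=\varepsilon s/2$, so that $s^2\le\rho\mu$. Parametrize $\Sigma$ on $[0,T]$ with all speeds at most one. Put $m=\lceil T/s\rceil$ and $t_k=\min\{ks,T\}$. Round $\Sigma(t_k)$ to a tuple of samples $Z^k$ with displacements in the cores. Follow $\Sigma(0),Z^0,\dots,Z^m,\Sigma(T)$ by simultaneous straight moves.

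The first and last moves are collision-free by (3). Between $Z^k$ and $Z^{k+1}$, robot $i$ stays within $s+\beta\le\delta$ of $\sigma_i(t_k)$ and travels at most $2s$. The relative position of two robots therefore traces a segment of length at most $4s$. By (4), the endpoints of this segment have norm at least $2\rho+\mu$. So every point on it has squared norm at least $(2\rho+\mu)^2-4s^2\ge4\rho^2$, and the move is collision-free.

Each length, and the makespan, increases by at most $2\beta(m+1)\le\varepsilon(T+2s)\le\varepsilon(T+\delta)$.

*Part 2.* Take $\beta=\delta/2$. Let $n_{ij}(t)$ be the unit vector along $\sigma_i(t)-\sigma_j(t)$. The set

$$
F(t)=\{Z:\ \|z_i-\sigma_i(t)\|\le\delta,\ \ \langle z_i-z_j,n_{ij}(t)\rangle\ge2\rho\ \text{ for all }i\ne j\}
$$

is convex, is collision-free, and contains $\Sigma(t)$.

Split $\Sigma$ into at most $1+4dR\operatorname{cost}(\Sigma)/\rho$ phases, each of cost at most $\rho/(4dR)$. Throughout a phase, use the cores computed at its start. Each $n_{ij}(t)$ changes by at most $1/(4dR)$ during the phase, so (4) remains true with $\mu/2$ in place of $\mu$.

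Split the phase into steps of cost at most $\mu/2$. At each step time $t$ we will place robot $i$ at a sample in $\sigma_i(t)+K_i'$. Both this placement and the preceding one lie in $F(t)$, so the move between them is an edge of the TR. The same holds at the start, at the goal and at each change of phase. Each of these transitions costs at most $2\delta R$. Since $\delta\le\rho/R^2$, together they cost $O(\operatorname{cost}(\Sigma)+R\delta)$.

It remains to choose the samples within a phase. Fix $i$, and take $x,U,h_a$ as in (2) for $K_i'$. For a position $z$, put $u=U^{-1}(z-\sigma_i(t)-x)$. Then

$$
u_a=z_a-\tau_a,\qquad \tau_a=(\sigma_i(t)+x)_a+\sum_{a'<a}U_{aa'}u_{a'} .
$$

At each step, process $a=1,\dots,d$ in order. If this is the start of the phase, or if $|z_a-\tau_a|>h_a$, reset $z_a$ to the multiple of $h_a$ nearest to $\tau_a$. Otherwise leave $z_a$ unchanged. By (2), this keeps $z$ in $\sigma_i(t)+K_i'$.

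Between consecutive resets, $\tau_a$ changes by some amount $\Delta>h_a/2$, and $z_a$ then jumps by at most $\Delta+h_a\le3\Delta$. So the total variations of $z_a$ and $u_a$ are at most three and four times that of $\tau_a$, respectively. By induction on $a$, the variation of $\tau_a$ is at most $5^{a-1}$ times the length of $\sigma_i$ in the phase. Summing over coordinates, robots and phases completes the proof. ∎

For $\delta\le\varepsilon\rho/(dR)$, Part 1 needs $O(R\log R\cdot(\varepsilon\delta)^{-d})$ samples. Since $T\le\operatorname{cost}(\Sigma)$, applying Part 1 with $\varepsilon/R$ gives cost at most $(1+\varepsilon)\operatorname{cost}(\Sigma)+\varepsilon\delta$, again from a fixed finite sample set.

Some additive term is unavoidable. Place two touching robots away from the samples, and ask one to roll around the other through a tiny angle. The direct edge collides, so some robot must visit a sample, while the optimal cost tends to zero with the angle.

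## III. Lower bounds for tensor roadmaps

We now show that the factor $R$ is necessary, and that lattices need more. A *lattice sample set* is a subset of a translated full-rank lattice that includes all of its points in $[1/4,3/4]^d$. Examples are the staggered grid, which is body-centered cubic, and the lattices of [4].

**Theorem 6** (Necessary conditions for completeness). There is $c=c(d)>0$ such that the following holds. Let $R\rho^d\le c$ and $0\le\gamma\le\delta\le c\rho$, and let $(\vec{\mathcal X},\vec r)$ be complete for clearance $(\delta,\gamma)$.

1. For at least half of the robots,
$$
|\mathcal X_i|=\Omega\Big(\delta^{-d}\min\big\{R^{1/d},\ \delta/\gamma,\ \sqrt{\rho/\delta}\,\big\}^d\Big).
$$
2. If all robots use the same lattice sample set $\mathcal X$, then
$$
|\mathcal X|=\Omega\Big(\delta^{-d}\min\big\{R,\ 1/\rho,\ \delta/\gamma,\ \sqrt{\rho/\delta}\,\big\}^d\Big).
$$

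Here $\delta/0=\infty$. The hard problems are induced by actual workspace obstacles, so they do not rely on the freedom to choose $\mathcal C^f$ arbitrarily.

### A. Forcing a packed array onto the samples

Starts and goals are roadmap vertices, and edges may be long. We therefore need a problem that forces many tightly packed robots to occupy samples at the same moment. Put

$$
D=2\rho+\gamma,\qquad\lambda=\sqrt{\delta/\rho},\qquad\eta=\gamma+\lambda\delta .
$$

Fix any orthonormal basis $e_1,\dots,e_d$. Let $V=\{\sum_av_ae_a: v_a\in\{0,\dots,L_a-1\}\}$, and put $k=|V|$ and $L=\max_aL_a$. Consider the perturbed grid

$$
p_v=\bar p+bv+\xi_v\qquad(v\in V),
$$

where $\bar p\in[0.4,0.6]^d$, $b\in[2D-3\delta,\,2D-2\delta]$, and $0\le\langle\xi_v,e_a\rangle\le\delta$ for all $v$ and $a$. Assign a different robot to each $v\in V$, and write $\mathcal X_v$ for its sample set.

**Lemma 7.** There are constants $c_0,C>0$ with the following property. Suppose that $R\rho^d\le c_0$, $\gamma\le\delta\le c_0\rho$, and

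$$
(d+1)(k-1)\le R-2,\qquad(L-1)\rho\le c_0,\qquad(L-1)\eta\le c_0\delta. \tag{5}
$$

If $(\vec{\mathcal X},\vec r)$ is complete for clearance $(\delta,\gamma)$, then there are samples $p_v+f_v\in\mathcal X_v$ such that

$$
\|f_v\|\le C\delta\ \ \text{ for }v\in V,\qquad\langle f_{v+e_a}-f_v,\ e_a\rangle\ge-C\eta\ \ \text{ for }v,v+e_a\in V. \tag{6}
$$

*Proof.* The construction uses a constant $\kappa\ge1$, which we fix in Step 5. The constants in $O(\cdot)$ do not depend on $\kappa$. We write $o(1)$ for quantities that tend to zero with $\lambda$ when $d$ and $\kappa$ are fixed. The constant $c_0$ is chosen last. Put $g=(e_1+\dots+e_d)/\sqrt d$ and $e_*=(e_1-e_2)/\sqrt2$.

*The robots.* Each robot has a *home*.

- The robot assigned to $v$ is a *node*, with home $p_v$.
- For each pair $v,v+e_a\in V$ there is a *link*, whose home is at distance exactly $D$ from both $p_v$ and $p_{v+e_a}$. The distance between these two points lies in $[2D-4\delta,2D)$. So such a home exists, and it is within $O(\lambda\rho)$ of their midpoint.
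- One robot is the *trigger*, with home $p_*=p_0-Dg$.
- Any remaining robots are parked on a grid of spacing $4\rho$ in $[0.1,0.2]^d$.

There are at most $d(k-1)$ links, so (5) provides enough robots. For small $c_0$, the parked robots fit, and they are at least $4\rho$ from all other homes.

The nodes and links form the *array*. Call a link a *neighbor* of each of its two nodes, and call the trigger a neighbor of node $0$. Neighbors have homes exactly $D$ apart.

The homes of the array are within $O(\lambda\rho)$ of the points $\bar p+\frac b2z$, where $z=2v$ for a node and $z=2v+e_a$ for a link. The same holds for the trigger with $z=-g$. For non-neighbors, these vectors $z$ are at least $\sqrt2$ apart. Hence their homes are at least $(2\sqrt2-o(1))\rho$ apart.

*The problem.* Each robot has a *track*. For an array robot with home $q$, the track is the segment from $q-\kappa\delta g$ to $q$, and the robot starts and ends at $q-\kappa\delta g$. The trigger's track runs from its start $p_*-\ell e_*$ to its goal $p_*+\ell e_*$, where $\ell=\sqrt{2D\kappa\delta}$. The track, start and goal of a parked robot are its home.

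The obstacle $\mathcal O$ consists of all points at distance at least $\rho+2\delta$ from every track. Accordingly, $\mathcal C^f=\{x\in[0,1]^d:\operatorname{dist}(x,\mathcal O)\ge\rho\}$.

This problem has a $(\delta,\gamma)$-clear solution: translate the array to its homes, move the trigger along its track, and translate the array back. Obstacle clearance is immediate. The only pair of robots that needs checking is the trigger and node $0$. They are at least $D$ apart while the trigger moves. They are also at least $D$ apart while the array moves, because $(D-\kappa\delta)^2+\ell^2\ge D^2$.

By completeness, the TR contains a solution. Fix one, and let $f$ denote the displacement of a robot from its home. We will use the following fact, obtained by squaring. For a unit vector $\nu$ and $\alpha\ge r>0$,

$$
\|z-\alpha\nu\|\ge r\quad\Longrightarrow\quad\langle z,\nu\rangle\le\alpha-r+\frac{\|z\|^2}{2r}. \tag{7}
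$$

*Step 1: Every robot stays near its home.* Put $m=\max\{\ell,\kappa\delta\}+2\delta=O(\sqrt\kappa\,\lambda\rho)$. Every point outside $\mathcal O$ is at distance less than $\rho+m$ from some home. So, for a home $q$ and a unit vector $\nu$, the point $q+(\rho+m)\nu$ lies in $\mathcal O$ unless $\nu$ is within an angle $o(1)$ of the direction to a neighbor.

Suppose that $\|f\|=4m$ at some time. The robot has at most $2d+1$ neighbors, so there is a unit vector $\nu$ with $\langle f,\nu\rangle\ge2m$ and $q+(\rho+m)\nu\in\mathcal O$. Then (7) gives $2m\le m+8m^2/\rho$, which is false for small $\lambda$. By continuity, $\|f\|<4m$ at all times.

*Step 2: Array robots stay within $O(\delta)$ of the lines of their tracks.* Write $f=yg+f^\perp$ with $f^\perp\perp g$, and call $y$ the robot's *height*. We claim that

$$
\|f^\perp\|=O(\delta)\qquad\text{and}\qquad y\le O(\delta). \tag{8}
$$

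Let $\nu$ be $g$ or one of the vectors $(e_a-e_{a'})/\sqrt2$ with $a\ne a'$. The direction from the robot's home $q$ to a neighbor is $-g$ or is within $O(\lambda)$ of some $\pm e_a$. Its inner product with $\nu$ is therefore at most $1/\sqrt2+o(1)$. Together with the separation of non-neighbors, this shows that $q+\rho\nu$ is at least $1.4\rho$ from every other home.

Consequently, for $\nu=(e_a-e_{a'})/\sqrt2$, the point $q+yg+(\rho+2\delta)\nu$ lies in $\mathcal O$. By (7) and Step 1,
$$
\langle f^\perp,\nu\rangle\le2\delta+o(1)\|f^\perp\|.
$$
The coordinates of $f^\perp$ sum to zero, so one of these vectors $\nu$ has $\langle f^\perp,\nu\rangle\ge\|f^\perp\|/\sqrt{2d}$. This proves the first half of (8).

The point $q+(\rho+2\delta)g$ also lies in $\mathcal O$. Hence $y\le2\delta+o(1)\|f\|$, which proves the second half.

*Step 3: Displacements are almost monotone along rows.* Take neighbors in the array whose homes satisfy $q'-q=Du$, where $u=e_a+O(\lambda)$. Let $f,f'$ be their displacements, and put $\Delta=\langle f-f',e_a\rangle$. The robots do not collide, so $\|(f-f')-Du\|\ge2\rho$. By (7) and Step 1,

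$$
\Delta\le\gamma+O(\sqrt\kappa\,\lambda)\,\|f-f'\| .
$$

By (8), $\|f-f'\|\le\sqrt d\,|\Delta|+O(\delta)$. Thus $\Delta\le O(\sqrt\kappa\,\eta)$ for small $\lambda$. Applying this on both sides of a link gives, at all times,

$$
\langle f_{v+e_a}-f_v,\ e_a\rangle\ge-O(\sqrt\kappa\,\eta). \tag{9}
$$

*Step 4: The trigger lifts node $0$.* At some time the trigger's displacement $f_*$ is orthogonal to $e_*$. Write $f_*=y_*g+f_*^\perp$ at that time.

Every point $x$ on an array track satisfies $\langle x-p_*,g\rangle\ge(2-o(1))\rho$. Hence $p_*+z\in\mathcal O$ whenever

$$
z\perp e_*,\qquad\rho+2\delta\le\|z\|\le2\rho,\qquad\langle z,g\rangle\le\rho/2 .
$$

If $y_*\le0$ and $f_*\ne0$, the choice $z=(\rho+2\delta)f_*/\|f_*\|$ gives $\|f_*\|\le2\delta$. If $y_*>0$ and $f_*^\perp\ne0$, the choice $z=y_*g+(\rho+2\delta)f_*^\perp/\|f_*^\perp\|$ gives $\|f_*^\perp\|\le2\delta$. So in all cases $y_*\ge-2\delta$ and $\|f_*^\perp\|\le2\delta$.

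Let $y_0$ be the height of node $0$. By (8), its distance from the trigger is at most $D+y_0-y_*+O(\delta)$. This distance is at least $2\rho$, so $y_0\ge-O(\delta)$.

*Step 5: All nodes occupy samples at once.* The height $y_0$ is linear along each edge of the TR. Hence $y_0\ge-O(\delta)$ also holds at some vertex of the TR on the solution. Consider this vertex.

Every $v\in V$ is reached from $0$ by at most $d$ runs, one in each direction $e_a$. By (9) and (5), for small $c_0$, the quantity $\langle f,e_a\rangle$ drops by at most $\delta$ along the run in direction $e_a$. By (8), $y=\sqrt d\,\langle f,e_a\rangle+O(\delta)$, so the height drops by $O(\delta)$ along each run. Therefore every node has height at least $-C_1\delta$, for a constant $C_1>0$ independent of $\kappa$.

Fix $\kappa=C_1+1$. The start and goal of a node have height $-\kappa\delta$, so every node is now at a sample. The bounds (6) follow from (8), (9) and the lower bound on the heights. ∎

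### B. Proof of Theorem 6

Let $c$ and $c_1$ be sufficiently small constants. Note that $\delta/\eta\ge\frac12\min\{\delta/\gamma,\sqrt{\rho/\delta}\}$.

*Part 1.* We show that a single tuple of samples can serve only a small fraction of the perturbations $\xi$. Use the standard basis, take $b=2D-2\delta$, and let every side of $V$ be

$$
L=\max\big\{1,\ \lfloor c_1\min\{R^{1/d},\delta/\eta\}\rfloor\big\}.
$$

Then (5) holds, $k=L^d\le R/2$, and $C\eta\le\delta/L$ if $L\ge2$. Let the nodes be the $k$ robots with the smallest sample sets, and let $n$ be the largest size among those sets. It suffices to prove $n=\Omega((L/\delta)^d)$.

Let $n_v$ count the points of $\mathcal X_v$ within $(C+\sqrt d)\delta$ of $\bar p+bv$. The average of $n_v$ over $\bar p\in[0.4,0.6]^d$ is $O(n\delta^d)$. Fix $\bar p$ with $\frac1k\sum_vn_v=O(n\delta^d)$. By the inequality of arithmetic and geometric means,

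$$
\prod_vn_v\le\big(O(n\delta^d)\big)^k. \tag{10}
$$

Let $P\subset\mathbb R^{dk}$ be the set of tuples $(f_v)$ that satisfy (6). Group the $dk$ coordinates into $dL^{d-1}$ disjoint sequences, by taking the $e_a$-coordinates along each row in direction $e_a$.

Each sequence $x_1,\dots,x_L$ satisfies $|x_j|\le C\delta$ and $x_{j+1}\ge x_j-\delta/L$. The numbers $x_j+j\delta/L$ are therefore nondecreasing, and they lie in a fixed interval of length $(2C+1)\delta$. The set of such sequences has volume at most $((2C+1)\delta)^L/L!$. Since $L!\ge(L/e)^L$,

$$
\operatorname{vol}(P)\le\big(O(\delta/L)\big)^{dk}. \tag{11}
$$

For every $\xi\in[0,\delta]^{dk}$, Lemma 7 supplies one of the tuples of samples counted in (10). A fixed tuple serves only those $\xi$ that lie in a fixed translate of $-P$. These translates cover $[0,\delta]^{dk}$, so

$$
\delta^{dk}\le\big(O(n\delta^d)\big)^k\,\big(O(\delta/L)\big)^{dk}.
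$$

Taking $k$th roots gives $n=\Omega((L/\delta)^d)$.

*Part 2.* Here we use a single row, placed across the layers of the lattice. Put

$$
L=\max\big\{1,\ \lfloor c_1\min\{R,1/\rho,\delta/\eta\}\rfloor\big\}.
$$

Part 1 gives $|\mathcal X|=\Omega(\delta^{-d})$, so we may assume that $L$ exceeds a large constant.

Let $A$ be the covolume of the lattice. By Minkowski's theorem, the dual lattice has a nonzero vector of length at most $\sqrt d\,A^{-1/d}$. Let $e_1$ be its direction. Then $\mathcal X$ lies on equally spaced hyperplanes orthogonal to $e_1$, with spacing $h\ge A^{1/d}/\sqrt d$.

Put $h'=h/\lceil h/\delta\rceil\le\delta$. Either $h'=h$ or $h'>\delta/2$. Choose $b\in[2D-3\delta,2D-2\delta]$ with $b\equiv h'/2\pmod{h'}$. Apply Lemma 7 with sides $L,1,\dots,1$, with $\xi=0$, and with $\bar p$ at the center of the cube.

Each increment $\langle f_{v+e_1}-f_v,e_1\rangle$ is an odd multiple of $h'/2$. If some increment is negative, then (6) gives $h'/2\le C\eta$. If all are positive, their sum gives $(L-1)h'/2\le2C\delta$. In both cases $h'=O(\delta/L)$. Since $L$ is large, $h=h'$, and so $A=O((\delta/L)^d)$.

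Finally, Lemma 7 provides a sample $x\in[3/8,5/8]^d$. By averaging, some translate of $[0,1/8]^d$ contains at least $8^{-d}/A$ lattice points. Translate these points so that one of them lands on $x$. They then lie in $[1/4,3/4]^d$, and hence in $\mathcal X$. Thus $|\mathcal X|=\Omega((L/\delta)^d)$. ∎

### C. Comparison with previous work

For $\gamma>0$, a $(\delta,\gamma)$-clear solution has clearance $\gamma/2$ in the sense of [6]. By [6, Theorem 4] with stretch parameter $1$, a staggered grid of size $O(\gamma^{-d})$ is then complete. Together with Theorem 2, this gives the upper bound in (1). If $\delta\le c\rho R^{-2/d}$, the term $\sqrt{\rho/\delta}$ in Part 1 of Theorem 6 can be dropped, which gives the lower bound.

The table summarizes the case $\gamma=0$, where [6] gives no finite bound. It assumes $R\rho\le c$ and $\delta\le c\rho/R^2$, and all entries are to be multiplied by $\delta^{-d}$.

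| Common sample set | Necessary | Sufficient |
|---|---|---|
| Best possible | $\Omega(R)$ | $O(R\log R)$ |
| Sparse grid | $\Omega(R)$ | $O(R\log^{d-1}R)$ |
| Uniform random, with probability at least $1/2$ | $\Omega(R)$ | $O(R\log(R/\delta))$ |
| Staggered grid, or the best lattice | $\Omega(R^d)$ | $O(R^d)$ |

The experiments in [4, 6] favor lattices over random samples. For robots in contact, the worst-case ranking in this range is reversed whenever $\log(R/\delta)=o(R^{d-1})$.

## IV. Discussion and future work

For ball robots, obstacle clearance alone is enough for finite-sample completeness. When this clearance is small, giving up robot–robot clearance multiplies the sample size by the number of robots, up to a logarithm, in every fixed dimension $d\geq2$.

Three quantitative gaps remain. First, we do not know whether the logarithm in (1) is needed. Any improvement for Danzer's problem would reduce it, but smaller complete sample sets may exist for other reasons. Second, our lower bound does not grow with $R$ when $\delta$ is comparable to $\rho$. Third, a near-linear number of samples gives only a constant-factor approximation of the total length, up to an additive term. Our $(1+\varepsilon)$-approximation of this cost uses a higher power of $R$.

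The rounding argument relies on the contact normal of two balls being parallel to the line through their centers, so other convex robots may behave differently. The lower bound relies on all robots reaching roadmap vertices together. It would be interesting to know how many samples are saved by letting robots wait in the middle of an edge.
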